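\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\bf The Bahadur representation for sample quantiles under negative association: exact exponents and exceptional levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}~~We determine when the Bahadur representation holds for negatively associated sequences with covariances $O(n^{-b})$. For $b>2$ the remainder is $O(n^{-\theta(b)+\eps})$, $a.s.$, where $\theta(b)=\min\{1-\frac1b,\ \frac34-\frac{1}{8(b-1)}\}$, and this exponent is best possible for every $b$. For $b\le2$ the representation can fail, and the sample quantile of a stationary sequence with uniform marginals need not be asymptotically normal. The levels at which this happens form a set of Hausdorff dimension at most $\min\{1,4-2b\}$, and this bound is attained. With no covariance condition, asymptotic normality still holds at almost every level in the stationary case, but the Dvoretzky--Kiefer--Wolfowitz inequality is false.\\
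{\bf Keywords:}~Bahadur representation; sample quantiles; negative association; Hausdorff dimension\\
{\it AMS 2020 Mathematical Subject Classification:}~~62G30, 60F15, 60E15

\section{Introduction}

Let $\{X_n,n\ge1\}$ be random variables with the same continuous distribution function $F$, and let $F_n(x)=n^{-1}\sum_{i=1}^nI(X_i\le x)$. For a level $0<p<1$, the quantile and the sample quantile are
$$\xi_p=\inf\{x:F(x)\ge p\},\qquad \xi_{p,n}=\inf\{x:F_n(x)\ge p\}.$$
We call $p$ \emph{regular} if $F$ is twice differentiable at $\xi_p$ and $f(\xi_p)=F'(\xi_p)>0$. For such $p$ the Bahadur remainder $R_n(p)$ is defined by
$$\xi_{p,n}=\xi_p-\frac{F_n(\xi_p)-p}{f(\xi_p)}+R_n(p).$$
The following theorem is Kiefer's \cite{kiefer} refinement of the result of Bahadur \cite{bahadur}.

\textbf{Theorem 1.1.} {\it If the $X_n$ are independent and $p$ is regular, then with probability 1, $R_n(p)=O(n^{-3/4}(\log\log n)^{3/4})$, and this order is exact.}

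Versions for dependent data were given by Sen \cite{sen} and Babu and Singh \cite{babu} under $\varphi$-mixing, by Wu \cite{wu} for linear and nonlinear time series, by Wendler \cite{wendler} under strong mixing, and by Douge \cite{douge} under positive association. Yang, Hu and Wang \cite{yhw}, whose paper is our starting point, treat $\varphi$-mixing sequences without stationarity. They prove the rate $O(n^{-3/4}\log n)$ when $\varphi(n)=O(n^{-3})$ and there are no ties, and the rate
\begin{equation}\label{weak}
R_n(p)=O\big(n^{-1/2}(\log n)^{1/2}\big),\quad a.s.,
\end{equation}
when $\sum\varphi^{1/2}(n)<\infty$. They recall that (\ref{weak}) is also known under negative dependence, where the basic notion is the following one (Joag-Dev and Proschan \cite{jp}).

\textbf{Definition 1.1.} {\it A sequence $\{X_n\}$ is negatively associated (NA) if
$$\Cov\big(g_1(X_i,i\in A),\,g_2(X_j,j\in B)\big)\le0$$
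for all disjoint finite sets $A,B$ and all bounded coordinatewise nondecreasing $g_1,g_2$.}

Ling \cite{ling} studied the representation for NA sequences. Li et al.\ \cite{li} obtained (\ref{weak}) for the larger class of negatively orthant dependent (NOD) sequences; see also \cite{xing,xu,ylwh}. A Berry--Esseen bound for NA sample quantiles, under additional conditions, is in Yang et al.\ \cite{yhwz}.

The bound (\ref{weak}) is larger than the linear term, so it does not show that the sample quantile is asymptotically linear. For stationary $\varphi$-mixing sequences with $\sum\varphi^{1/2}(n)<\infty$ it can be improved to Kiefer's order \cite{babu}. Under NA there is a real obstacle. The remainder depends on the number of observations in a short interval, and the indicator of an interval is not monotone. We therefore ask whether NA sample quantiles are asymptotically linear at all, and if so at what rate.

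We answer both questions in terms of the condition
\begin{equation}\tag{$C_b$}
|\Cov(F(X_i),F(X_j))|\le C|i-j|^{-b},\qquad i\ne j.
\end{equation}
For an NA sequence with bounded density and finite variance, $(C_b)$ follows from the same bound on $|\Cov(X_i,X_j)|$, by Hoeffding's identity. We show that $(C_b)$ guarantees a Bahadur representation if and only if $b>2$, and we find the exact exponent of the remainder for every $b>2$. For $b\le2$ we find the largest possible dimension of the set of levels at which the representation, or asymptotic normality, fails. In particular, the exponent $1/2$ in (\ref{weak}) cannot be improved for NA or NOD sequences, and no value of $b$ restores the exponent $3/4$.

Smoothing indicators in order to use covariance conditions is a standard device under association; see Shao and Yu \cite{shaoyu}, Louhichi \cite{louhichi} and the monograph \cite{bs}, and see Demichev \cite{demichev} for sharp covariance bounds for indicators. Our Lemma 3.2 is an inequality of Fuk--Nagaev type \cite{fuk}. It rests on a one-sided form of Newman's covariance comparison \cite{newman}, and being one-sided is what leads to the exact exponent. Negative association of our examples is checked by Gaussian interpolation, as in Joag-Dev, Perlman and Pitt \cite{jpp}.

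Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems. The letters $C,c$ stand for positive constants that may change from line to line, $\Phi$ is the standard normal distribution function, $\dim$ is Hausdorff dimension, and $\lceil x\rceil$ is the least integer not smaller than $x$.

\section{Main results}

In this section $\{X_n,n\ge1\}$ is an NA sequence with common continuous distribution function $F$. Stationarity is assumed only where it is stated. For $b>2$ put
$$\theta(b)=\min\Big\{1-\frac1b,\ \frac34-\frac1{8(b-1)}\Big\}.$$
The first term gives the minimum for $b\le b_0=(9+\sqrt{17})/4\approx3.28$, and the second for $b\ge b_0$.

\textbf{Theorem 2.1.} {\it Let $(C_b)$ hold with $b>2$. Then with probability 1, for every regular $p$ and every $\eps>0$,
\begin{equation}\label{rate}
\xi_{p,n}=\xi_p-\frac{F_n(\xi_p)-p}{f(\xi_p)}+O\big(n^{-\theta(b)+\eps}\big),\quad n\to\infty.
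\end{equation}
If $F$ is uniform on $(0,1)$, the bound is uniform in $0<p<1$.}

\textbf{Theorem 2.2.} {\it For every $b>2$ there is a strictly stationary NA sequence, uniform on $(0,1)$ and satisfying $(C_b)$, such that
$$\limsup_{n\to\infty}P\big(R_n(1/2)>n^{-\theta(b)-\eps}\big)>0\quad\text{for every }\eps>0.$$
Thus $\theta(b)$ cannot be increased, even for a bound in probability at one level.}

\textbf{Theorem 2.3.} {\it Let $(C_b)$ hold with $3/2<b\le2$. There is a nonrandom set $\mathscr E$ with $\dim\mathscr E\le4-2b$ such that, for every regular $p\notin\mathscr E$ and some $\gamma=\gamma(p)>0$,
$$R_n(p)=O(n^{-1/2-\gamma}),\quad a.s.$$}

\textbf{Theorem 2.4.} {\it Let the sequence be strictly stationary, and put $\sigma^2(p)=\lim_n n\Var F_n(\xi_p)$. There is a Lebesgue null set $\mathscr N$ such that, for every regular $p\notin\mathscr N$,
\begin{equation}\label{clt}
\sqrt n(\xi_{p,n}-\xi_p)\stackrel{d}{\longrightarrow}N\big(0,\sigma^2(p)/f^2(\xi_p)\big),
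\end{equation}
where the variance may be zero. Under $(C_b)$ one can take $\mathscr N=\emptyset$ if $b>2$, and $\dim\mathscr N\le4-2b$ if $3/2<b\le2$.}

\textbf{Theorem 2.5.} {\it Let $3/2\le b\le2$. There are a strictly stationary NA sequence, uniform on $(0,1)$ and satisfying $(C_b)$, and a compact set $\mathscr K\subset(0,1)$ with $1/2\in\mathscr K$ and $\dim\mathscr K=4-2b$, such that:

(i) for every $p\in\mathscr K$, $\sqrt n(\xi_{p,n}-\xi_p)$ does not converge in law to any normal distribution, degenerate or not, and $\sqrt nR_n(p)$ does not tend to $0$ in probability;

(ii) if $b<2$, then $E\sup_x|F_n(x)-F(x)|\ge c\,n^{-1/2}(\log n)^{1/2}$ for all large $n$.}

The example for $b=3/2$ also serves for all $b<3/2$. By (\ref{hoef}) below, the order in (ii) is the largest possible under NA. It shows that the inequality of Dvoretzky, Kiefer and Wolfowitz \cite{dkw} does not extend to NA sequences with any constants. We do not determine the logarithmic factors hidden in (\ref{rate}).

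\section{Preliminary lemmas}

\textbf{Lemma 3.1.} {\it (i) (\cite{jp,bs}) Functions of disjoint groups of NA variables are NA if they are all nondecreasing or all nonincreasing. NA is preserved under convergence in law.

(ii) (Shao \cite{shao}) If $Y_1,\dots,Y_n$ are NA with values in $[0,1]$, then
$P(|\sum_i(Y_i-EY_i)|>t)\le2e^{-2t^2/n}$.

(iii) (Newman \cite{newman}) If $Y_1,\dots,Y_n$ are NA and square integrable, then
$$\Big|Ee^{it\sum_jY_j}-\prod_jEe^{itY_j}\Big|\le t^2\sum_{j<k}|\Cov(Y_j,Y_k)|.$$}

Until the end of Lemma 3.5 the $X_i$ are NA and uniform on $(0,1)$. A \emph{block} $J$ is a finite set of consecutive indices. For real $x$ put
$$S_J(x)=\sum_{i\in J}\big(I(X_i\le x)-P(X_i\le x)\big),\qquad S_n=S_{[1,n]}.$$
For an interval $H$ and $h>0$ define
$$\omega_J(H)=\max_{J'}\sup_{x,y\in H}|S_{J'}(x)-S_{J'}(y)|,\qquad \omega_J(h)=\sup_{|H|\le h}\omega_J(H),$$
$$v_J(h)=\sup_{|x-y|\le h}E(S_J(x)-S_J(y))^2,$$
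where $J'$ runs over the initial segments of $J$. For integers $k\ge1$ we have $\omega_J(kh)\le k\omega_J(h)$ and $v_J(kh)\le k^2v_J(h)$. Also
\begin{equation}\label{mono}
S_J(x)\le S_J(y)+|J|(y-x),\qquad x\le y.
\end{equation}
So Lemma 3.1(ii), applied on a grid of mesh $1/m$, gives
\begin{equation}\label{hoef}
P\Big(\max_{J'}\sup_x|S_{J'}(x)|>t+1\Big)\le4m^2e^{-2t^2/m},\qquad |J|\le m.
\end{equation}
For $i\ne j$ the integrand in Hoeffding's identity is nonpositive, so
\begin{equation}\label{ident}
\iint|\Cov(I(X_i\le x),I(X_j\le y))|\,dx\,dy=|\Cov(X_i,X_j)|.
\end{equation}
For an interval $Q$ let $g_Q(u)=|Q|^{-1}\int_QI(u\le y)\,dy$. This function is nonincreasing, and the mean of $S_J$ over $Q$ equals $\sum_{i\in J}(g_Q(X_i)-Eg_Q(X_i))$.

The point of the next inequality is that the covariances $\Cov(A_s,A_t)$ do not appear in it.

\textbf{Lemma 3.2.} {\it Let $J_1,\dots,J_r$ be disjoint, and let $A_s,B_s$ be bounded, centered, nonincreasing functions of $(X_i,i\in J_s)$. Put $\zeta_s=A_s-B_s$ and
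$$\Gamma=\sum_{s\ne t}\big(|\Cov(A_s,B_t)|+|\Cov(B_s,B_t)|\big).$$
If $z>0$, $\sum_sE\zeta_s^2\le z^2$ and $K\ge1$, then
$$P\Big(\max_s|\zeta_1+\dots+\zeta_s|>z(1+\log K),\ \max_s|\zeta_s|\le z\Big)\le C\Big(\frac1K+\frac{\Gamma}{z^2}\Big).$$}

\textbf{Proof.} We may take $z=1$. Put $Y_s=\exp(\min\{\zeta_s,1\})$, so that $EY_s\le1+E\zeta_s^2$. Define
$$M_0=1,\qquad M_s=\min\{K,M_{s-1}Y_s\},\qquad O_s=M_{s-1}Y_s-M_s\ge0.$$
Fix $s$ and write $V=M_{s-1}/K$, $V'=Y_s/e$, $A=\sum_{t<s}A_t$, $B=\sum_{t<s}B_t$. The variable $V$ is nondecreasing and 1-Lipschitz in each $\zeta_t$, $t<s$. Hence $V+B$ and $A-V$ are nonincreasing in the $X_i$. The same holds for $V'+B_s$ and $A_s-V'$. By NA,
$$\Cov(V+B,V'+B_s)\le0,\qquad\Cov(A-V,B_s)\le0,\qquad\Cov(B,A_s-V')\le0.$$
Adding these inequalities gives
$$\Cov(V,V')\le\Gamma_s:=-\Cov(A,B_s)-\Cov(B,A_s)-\Cov(B,B_s),$$
where $\Gamma_s\ge0$ and $\sum_s\Gamma_s\le\Gamma$. Therefore $EM_s+EO_s\le(1+E\zeta_s^2)EM_{s-1}+eK\Gamma_s$. By induction,
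$$EM_r+\sum_sEO_s\le e(1+eK\Gamma).$$
Since $O_s>0$ only if $M_s=K$, we have $\log Y_s=\log(M_s/M_{s-1})+\log(1+O_s/K)$. Thus
$$\sum_{t\le s}\min\{\zeta_t,1\}\le\log K+K^{-1}\sum_{t\le r}O_t\quad\text{for all }s,$$
and Markov's inequality gives the bound for upward deviations. For downward deviations, define $Y_s,M_s$ from $-\zeta_s$ and apply the covariance argument to $-V$ and $-V'$. $\sharp$

\textbf{Lemma 3.3.} {\it Let $(C_b)$ hold with $b>1$. Cut a block $J$ into consecutive blocks $J_s$ of length $m$, the last one possibly shorter. Let $0<\rho\le h\le1$, $|J|\rho\le z$ and $\sum_sv_{J_s}(h)\le z^2$. Put $H_a=[ah,(a+2)h]$, $a\in\mathbb Z$. There are numbers $e_a\ge0$ with
$$\sum_ae_a\le\frac{C|J|m^{1-b}}{z^2\rho h}$$
such that, for all $a$ and all $K\ge2$,
$$P\Big(\omega_J(H_a)>Cz\log K,\ \max_s\omega_{J_s}(h)\le z\Big)\le\frac{Ch}{\rho K}+e_a.$$}

\textbf{Proof.} Let $\mathscr Q_a$ be the set of cells $Q=[l\rho,(l+1)\rho]$, $l\in\mathbb Z$, at distance at most $\rho$ from $H_a$. It has at most $Ch/\rho$ elements. For $Q\in\mathscr Q_a$ let $A_s$ and $B_s$ be the means of $S_{J_s}$ over $Q$ and $H_a$. Points of $Q$ and $H_a$ are at most $4h$ apart, so $|\zeta_s|\le4\omega_{J_s}(h)$ and $E\zeta_s^2\le16v_{J_s}(h)$.

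Apply Lemma 3.2, with $4z$ in place of $z$, to the odd $s$ and to the even $s$, and sum over $Q\in\mathscr Q_a$. The exceptional probability is at most $Ch/(\rho K)+e_a$, where
$$e_a=\frac C{z^2}\sum_{Q\in\mathscr Q_a}\sum_{\substack{i,j\in J\\|i-j|\ge m}}\big(|\Cov(g_Q(X_i),g_{H_a}(X_j))|+|\Cov(g_{H_a}(X_i),g_{H_a}(X_j))|\big).$$
For fixed $i,j$, the sum of the brackets over $a$ and $Q\in\mathscr Q_a$ is at most $C|\Cov(X_i,X_j)|/(\rho h)$ by (\ref{ident}). This gives the bound on $\sum e_a$.

Suppose that no exceptional event occurs and $\max_s\omega_{J_s}(h)\le z$. Let $J'=J_1\cup\dots\cup J_s$. The means of $S_{J'}$ over the cells of $\mathscr Q_a$ are all within $Cz\log K$ of its mean over $H_a$. For $x\in H_a$, compare $S_{J'}(x)$ by (\ref{mono}) with the means over the two cells adjacent to the cell of $x$. The error is at most $2|J|\rho\le2z$, so $S_{J'}$ oscillates by at most $Cz\log K$ on $H_a$. An incomplete block adds at most $2z$. $\sharp$

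Call $\kappa\in(0,1]$ \emph{admissible} if $v_J(h)\le C|J|h^\kappa$ for all $J$ and $h$. The next lemma turns such a variance bound into a tail bound. The one after it uses the tail bound to improve the variance bound.

\textbf{Lemma 3.4.} {\it Let $(C_b)$ hold with $b>2$, let $\kappa$ be admissible and $\eps>0$. If $|J|\le n$, $n^{-1/(2-\kappa)}\le h\le1$ and $z=(nh^\kappa)^{1/2}$, then
$$P(\omega_J(h)>n^\eps z)\le Cn^\eps|J|\big(z^{1-2b}+n^{2-b}z^{-3}h^{-1}\big),$$
where $C$ does not depend on $J,n,h$.}

\textbf{Proof.} We have $1\le z\le\min\{\sqrt n,nh\}$, and we may assume that $n$ is large. Fix an integer $t\ge b/\eps$. For $0\le j\le t$ put
$$n_j=\lceil n(z^2/n)^{j/t}\rceil,\qquad h_j=(z^2/n_j)^{1/\kappa},\qquad z_j=z(\log n)^{2(t-j+1)},$$
$$\pi_j=\sup_{1\le|J|\le n_j}|J|^{-1}P(\omega_J(h_j)>z_j).$$
Then $h=h_0\le h_1\le\dots\le h_t\le1$, $n_jh_j\ge nh\ge z$ and $n_j/n_{j+1}\le2n^{1/t}$. Since $n_t\le2z^2$, (\ref{hoef}) gives $\pi_t\le n^{-b}$.

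For $|J|\le n_j$ and $j<t$, apply Lemma 3.3 with $(n_{j+1},z/n_j,h_j,z_{j+1},n^{b+1})$ in place of $(m,\rho,h,z,K)$. The variance condition holds because $Cn_jh_j^\kappa=Cz^2\le z_{j+1}^2$. Every interval of length $h_j$ lies in some $H_a$, and at most $C/h_j$ of the $H_a$ meet $[0,1]$. Hence
$$\pi_j\le\pi_{j+1}+Cn^{-b}+Cn^{\eps}z^{-3}n_j^{2-b}h_j^{-1}.$$
For fixed $z$, the quantity $n_j^{2-b}h_j^{-1}$ is a multiple of a power of $n_j\in[z^2,n]$. It is therefore at most $z^{4-2b}+n^{2-b}h^{-1}$, the sum of its values at the two endpoints. Finally $n^{-b}\le z^{1-2b}$ and $z_0\le n^\eps z$. Summing over $j$ proves the lemma. $\sharp$

\textbf{Lemma 3.5.} {\it Let $(C_b)$ hold with $b>2$. Then every positive
$$\kappa<\kappa_b:=\min\Big\{2-\frac4b,\ \frac{2b-3}{2b-2}\Big\}=4\theta(b)-2$$
is admissible.}

\textbf{Proof.} Since $v_J(h)\le|J|$, only small $h$ matter, and every positive number below an admissible one is admissible. Let $\bar\kappa$ be the supremum of the admissible exponents, or $0$ if there are none. Suppose that $\bar\kappa<\kappa_b$. Take $\alpha\in(\bar\kappa,\kappa_b)$ close to $\bar\kappa$ and put
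$$\mu=\frac{2+\alpha}{b-1},\qquad n=n(h)=\lceil h^{-\mu}\rceil,\qquad z_*=h^{\alpha-1}.$$

\emph{Short blocks.} Let $|J|\le n$, $|x-y|\le h$ and $\zeta=S_J(x)-S_J(y)$. As $E|\zeta|\le2|J|h$,
\begin{equation}\label{split}
E\zeta^2\le2n^\eps|J|h^\alpha+4n^{2\eps}\sum_{z=2^kz_*,\,k\ge0}z^2P(|\zeta|>n^\eps z).
\end{equation}
By Lemma 3.1(ii), the terms with $z>\sqrt n$ contribute $O(h)$. If $\bar\kappa=0$ there are no other terms for small $h$, since $\mu<2-2\alpha$ for small $\alpha$.

If $\bar\kappa>0$, take an admissible $\kappa$ close to $\bar\kappa$. The inequalities
$$\mu<2-\kappa,\qquad \mu(1-\kappa)<(1-\alpha)(2-\kappa)$$
hold at $\alpha=\kappa=\bar\kappa$, where both say that $\bar\kappa<2-4/b$. So we may assume that they hold. For $z_*\le z\le\sqrt n$ and small $h$, they show that $h'=(z^2/n)^{1/\kappa}$ satisfies
$$h\le n^{-1/(2-\kappa)}\le h'\le1.$$
Lemma 3.4, applied with $h'$, gives
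$$z^2P(|\zeta|>n^\eps z)\le Cn^\eps|J|\Big(z_*^{3-2b}+\frac{n^{2-b}}{z_*h}\Big)\le Cn^\eps|J|\big(h^{(1-\alpha)(2b-3)}+h^{\mu(b-2)-\alpha}\big).$$
Both exponents are at least $\alpha$, because $\alpha\le\kappa_b$. There are $O(\log n)$ such terms in (\ref{split}), and $\eps$ is arbitrary. So for any $\alpha'\in(\bar\kappa,\alpha)$,
\begin{equation}\label{short}
v_J(h)\le C|J|h^{\alpha'}\quad\text{whenever }|J|\le n(h).
\end{equation}

\emph{Arbitrary blocks.} Let $Q,Q'$ be intervals with lengths in $[h/2,h]$, inside one interval of length $2h$, and let $g=g_Q-g_{Q'}$. By (\ref{ident}), $|\Cov(g(X_i),g(X_j))|\le Ch^{-2}|i-j|^{-b}$. Cut $J$ into blocks of length $n(h)$ and treat the odd and even ones separately. By (\ref{short}),
$$\Var\Big(\sum_{i\in J}g(X_i)\Big)\le C|J|\big(h^{\alpha'}+h^{-2}n(h)^{1-b}\big)\le C|J|h^{\alpha'}.$$
Now $S_J(x)$ is the limit of the means of $S_J$ over $[x,x+2^{-k}h]$. Telescoping at $x$ and at $y$, where $|x-y|\le h$, gives
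$$\|S_J(x)-S_J(y)\|_2\le C|J|^{1/2}\sum_{k\ge0}(2^{-k}h)^{\alpha'/2}.$$
So $\alpha'>\bar\kappa$ is admissible, a contradiction. $\sharp$

The remaining lemmas serve the counterexamples.

\textbf{Lemma 3.6.} {\it Let $W$ be a centered Gaussian vector with nonsingular covariance $\Sigma$. Let $W'=\vartheta W+(1-\vartheta^2)^{1/2}W''$, where $W''$ is a copy of $W$, $\vartheta$ is uniform on $(0,1)$, and $W,W'',\vartheta$ are independent. For Lipschitz $g_1,g_2$,
\begin{equation}\label{gauss}
\Cov(g_1(W),g_2(W))=E\langle\nabla g_1(W),\Sigma\nabla g_2(W')\rangle.
\end{equation}
Suppose that finitely many Lipschitz functions $g_{i,a}$ satisfy
\begin{equation}\label{cone}
\langle\nabla g_{i,a}(w),\Sigma\nabla g_{j,a'}(w')\rangle\le0\quad\text{for }i\ne j\text{ and almost all }w,w'.
\end{equation}
Let $u_i$ be independent random variables, independent of $W$. If $X_i$ is a function of $u_i$ and $(g_{i,a}(W))_a$, nondecreasing in the latter, then the $X_i$ are NA.}

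\textbf{Proof.} Formula (\ref{gauss}) is the Gaussian interpolation identity; see \cite{hps}. By the chain rule and (\ref{cone}), two smooth nondecreasing Lipschitz functions of the $g_{i,a}(W)$ have nonpositive covariance if they involve disjoint sets of indices $i$. The usual approximation \cite[Chapter 1]{bs} extends this to bounded measurable nondecreasing functions. Now condition on $(u_i)$ in Definition 1.1. The conditional covariance is nonpositive, and the two conditional means are independent. $\sharp$

We now build a random field. Fix a nonempty compact set $\mathscr K\subset[1/2,3/4]$, a depth $\Lambda\in\{1,2,\dots,\infty\}$ and a large absolute constant $L$. For $k\ge0$ put
$$m_k=16^k,\quad w_k=4^{-k},\quad\delta_k=\frac{(k+1)w_k}4,\quad\Delta(x)=\mathrm{dist}(x,\mathscr K),\quad\mathscr O_k=\{x:\Delta(x)<\delta_k\}.$$
The sets $\mathscr O_k\subset(0,1)$ decrease, and each has finitely many components. For finite $k\le\Lambda$ let
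$$c_k(i)=(2m_k-1)^{-1}(1-1/m_k)^{|i|},\qquad i\in\mathbb Z,$$
so that $c_0(i)=I(i=0)$. For these $k$,
\begin{equation}\label{kernel}
\sum_ic_k(i)=1,\qquad\sum_i|i|c_k(i)\le m_k,\qquad0\le c_k(i)\le m_k^{-1}e^{-|i|/m_k}.
\end{equation}
Put $c_k=0$ for $k>\Lambda$ and for $k=\infty$. The last bound implies, for $b>0$,
\begin{equation}\label{decay}
\sum_{k\ge0}c_{k+1}(i)m_k^{1-b}\le C|i|^{-b},\qquad i\ne0.
\end{equation}
The Fourier transform $[1+2m_k(m_k-1)(1-\cos t)]^{-1}$ of $c_k$ decreases in $k$. So $d_k=c_k-c_{k+1}$ is a nonsingular covariance function for $k\le\Lambda$, and $d_k(0)\le w_k^2$.

To each $k\le\Lambda$ and each component of $\mathscr O_k$ attach an independent centered stationary Gaussian sequence with covariance $d_k$. Let $D_{k,i}(x)$ be the $i$th term of the sequence attached to the component containing $x$, and let $D_{k,i}(x)=0$ for $x\notin\mathscr O_k$. Put
$$r_k(x)=L(\delta_k-\Delta(x))_+,\qquad s_k(x)=L\big(\sqrt{w_k\Delta(x)}-w_k\big)_+,$$
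and define functions of $x$ by the downward recursion
\begin{equation}\label{rec}
V_{k,i}=D_{k,i}+T_{k+1,i},\qquad T_{k,i}=\sgn(V_{k,i})\min\{(|V_{k,i}|-s_k)_+,\,r_k\}.
\end{equation}
If $\Lambda<\infty$, start from $T_{\Lambda+1,i}=0$. If $\Lambda=\infty$, start from $T_{k_0,i}=0$ and let $k_0\to\infty$. These truncations converge uniformly, since each step is 1-Lipschitz and $\sum_k\sup r_k<\infty$. Write
$$T_i=T_{0,i},\qquad W_n(x)=n^{-1/2}\sum_{i=1}^nT_i(x).$$
The field is designed so that the variance of $W_n$ drops within a distance of order $n^{-1/2}$ from $\mathscr K$.

\textbf{Lemma 3.7.} {\it For $L$ large enough the following hold, with constants independent of $\mathscr K$ and $\Lambda$.

(i) The field $(T_i)$ is stationary in $i$ and symmetric. Each $T_i$ is $2L$-Lipschitz and vanishes outside $(0,1)$. In every finite truncation the variables $T_i(x)$ satisfy (\ref{cone}). Moreover $EW_n(x)^4\le C$.

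(ii) For $i\ne0$,
$$\iint|\Cov(T_0(x),T_i(y))|\,dx\,dy\le\sum_{k<\Lambda}c_{k+1}(i)\gamma_k,$$
where $\gamma_k$ is at most the sum of the squared lengths of the components of $\mathscr O_k$. If $\mathscr K=\{1/2\}$, then $\gamma_k\le C/m_k$.

(iii) If $6\le l\le\Lambda$, $n\ge m_{l+1}$ and $2w_l\le\Delta(x)\le3w_l$, then $EW_n(x)^2\le1/4$.

(iv) If $l\ge0$, $n\le m_{l+1}$ and $\Delta(x)\le w_{l+2}$, then $EW_n(x)^2\ge3/4$.}

\textbf{Proof.} (i) Stationarity is clear, and $T_i$ is an odd function of the Gaussian variables. In a finite truncation, $T_{k,i}$ is continuous and vanishes off $\mathscr O_k$, because $|T_{k,i}|\le r_k$. On each component $D_{k,i}$ is constant. Hence $T_{k,i}$ is Lipschitz, with $|T_{k,i}'|\le\max\{L,|T_{k+1,i}'|+|s_k'|\}$ almost everywhere. Since
$$\sum_k|s_k'|\le\frac L2\sum_{k:\,w_k\le\Delta}(w_k/\Delta)^{1/2}\le L,$$
$T_i$ is $2L$-Lipschitz.

Let $\tau_i(x)$ be the first $k$ at which $s_k<|V_{k,i}|<s_k+r_k$ fails at $x$. If it never fails, let $\tau_i(x)$ be the number of levels. For $x\in\mathscr O_k$ the law of $V_{k,i}(x)$ has no atoms, because $D_{k,i}$ is independent of $T_{k+1,i}$. So almost surely
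$$\partial T_i(x)/\partial D_{k,i}(x)=I(\tau_i(x)>k).$$
Let $\ell(x,y)$ be the first $k$ for which $x,y$ do not lie in one component of $\mathscr O_k$. Let a prime refer to the second Gaussian configuration in Lemma 3.6, and put $\nu=\min\{\tau_i(x),\tau_j'(y),\ell(x,y)\}$. The inner product in (\ref{cone}) for $T_i(x)$ and $T_j(y)$ is
$$\sum_{k<\nu}d_k(i-j)=I(i=j)-c_\nu(i-j),$$
which is nonpositive for $i\ne j$. Thus, for fixed $x$, the $T_i(x)$ are NA. They are centered and bounded by $L/4$, so $EW_n(x)^4\le C$ by Lemma 3.1(ii). Formula (\ref{gauss}) gives
\begin{equation}\label{covT}
\Cov(T_i(x),T_j(y))=I(i=j)-Ec_\nu(i-j),
\end{equation}
\begin{equation}\label{covD}
\Cov(T_i(x),D_{k,j}(x))=P(\tau_0(x)>k)\,d_k(i-j).
\end{equation}
Both formulas pass to $\Lambda=\infty$ by dominated convergence, since the indicators $I(\tau_i(x)>k)$ converge almost surely and $|d_k|\le w_k^2$.

(ii) By (\ref{covT}) the bound holds with $\gamma_k=\sup_i\iint P(\nu>k)\,dx\,dy$, and $\nu\le\ell(x,y)$ gives the first estimate of $\gamma_k$. From (\ref{rec}),
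\begin{equation}\label{V}
|V_{k,i}|\le\sum_{j\ge k}|D_{j,i}|,\qquad\text{so}\qquad\|V_{k,i}(x)\|_6\le Cw_k,
\end{equation}
with $C$ independent of $L$. Hence $P(\tau_0(x)>k)\le P(|V_{k,0}(x)|>s_k(x))\le C(1+\Delta(x)/w_k)^{-3}$. For $\mathscr K=\{1/2\}$ this gives
$$\gamma_k\le\Big(\int P(\tau_0(x)>k)^{1/2}dx\Big)^2\le Cw_k^2=C/m_k.$$

(iii) For $k<l$ we have $s_k(x)=0$ and $r_k(x)\ge L\delta_k/2$, while $s_l(x)\ge(\sqrt2-1)Lw_l$. By (\ref{V}) and Chebyshev's inequality,
$$P(\tau_0(x)\ne l)\le CL^{-2}\Big(1+\sum_k(k+1)^{-2}\Big)\le CL^{-2},$$
with $C$ independent of $L$. Since $\ell(x,x)\ge\tau_0(x)$, also $P(\nu\ne l)\le CL^{-2}$ when $y=x$. By (\ref{kernel}), $\sum_{i,j\le n}c_l(i-j)\ge n-m_l\ge15n/16$. So (\ref{covT}) gives $EW_n(x)^2\le1/16+CL^{-2}\le1/4$.

(iv) Let $l'=\min\{l+2,\Lambda+1\}$. As in (iii), $P(\tau_0(x)\ge l')\ge1-CL^{-2}$. Put $Y=n^{-1/2}\sum_{i\le n}\sum_{k<l'}D_{k,i}(x)$. Then
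$$\Var Y=1-n^{-1}\sum_{i,j\le n}c_{l'}(i-j)\ge15/16.$$
By (\ref{covD}) and independence of the levels, $\Cov(W_n(x),Y)\ge(1-CL^{-2})\Var Y$. The Cauchy--Schwarz inequality gives $EW_n(x)^2\ge(1-CL^{-2})^2\Var Y\ge3/4$. $\sharp$

\textbf{Lemma 3.8.} {\it Let $\widetilde T_i(x)$ be a finite or uniformly convergent sum of independent fields of the above type, each multiplied by a positive constant and composed with an affine change of $x$. Suppose that $\widetilde T_i$ is $\frac12$-Lipschitz and vanishes at $0$ and $1$. Let $u_i$ be independent uniform variables on $(0,1)$, independent of the field, and put
$$G_i(x)=x-\widetilde T_i(x),\qquad X_i=G_i^{-1}(u_i).$$
Then $\{X_i\}$ is strictly stationary, NA and uniform on $(0,1)$, and
$$\Cov(X_0,X_i)=\int_0^1\!\!\int_0^1\Cov(\widetilde T_0(x),\widetilde T_i(y))\,dx\,dy,\qquad i\ne0.$$}

\textbf{Proof.} Each $G_i$ is an increasing homeomorphism of $[0,1]$. Given the field, the $X_i$ are independent with distribution functions $G_i$. By symmetry $EG_i(x)=x$, and Hoeffding's identity gives the covariance formula. Finally,
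$$X_i=\lim_{r\to\infty}r^{-1}\sum_{a=1}^rI\big(u_i>a/r-\widetilde T_i(a/r)\big).$$
The inner products (\ref{cone}) add over independent fields. So these sums are NA by Lemmas 3.6 and 3.7(i) when $\widetilde T$ is truncated to finitely many terms and levels. Passing to the limit completes the proof. $\sharp$

\section{Proofs of main results}

We begin with two reductions. If the $X_i$ are uniform, then $F_k(\xi_{p,k}-)\le p\le F_k(\xi_{p,k})$ reads
$$S_k(\xi_{p,k}-)\le k(p-\xi_{p,k})\le S_k(\xi_{p,k}).$$
By (\ref{hoef}) and the Borel--Cantelli lemma, $\sup_p|\xi_{p,k}-p|=O(k^{-1/2}(\log k)^{1/2})$, $a.s.$ Also $kR_k(p)=k(\xi_{p,k}-p)+S_k(p)$. Hence with probability 1, for all large $n=2^N$ and all $p$,
\begin{equation}\label{red}
\max_{n/2<k\le n}k|R_k(p)|\le\omega_{[1,n]}\big([p-h/2,p+h/2]\big),\qquad h=n^{-1/2}\log n.
\end{equation}
No assumption on ties is needed here.

For general $F$, the variables $F(X_i)$ are NA and uniform, and $\xi_{p,n}$ is almost surely the image of their sample quantile under $F^{-1}$. At a regular level,
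$$F^{-1}(y)=\xi_p+(y-p)/f(\xi_p)+O((y-p)^2).$$
So $f(\xi_p)R_n(p)$ differs from the uniform remainder by $O(n^{-1}\log n)$, $a.s.$ It is therefore enough to prove Theorems 2.1, 2.3 and 2.4 for uniform variables.

\textbf{Proof of Theorem 2.1.} Take $0<\kappa<\kappa_b$, which is admissible by Lemma 3.5. Let $n,h$ be as in (\ref{red}) and $z=(nh^\kappa)^{1/2}$. Since $\kappa<2-4/b$, we have $z\ge n^{1/b+\eta}$ for some $\eta>0$. By Lemma 3.4,
$$P(\omega_{[1,n]}(h)>n^\eps z)\le Cn^\eps\big(n^{-1+1/b}+n^{7/2-b-3/b-3\eta}\big).$$
As $b+3/b\ge7/2$ for $b\ge2$, this is summable along $n=2^N$ when $\eps$ is small. By (\ref{red}),
$$\sup_p|R_n(p)|=O(n^{-1/2-\kappa/4+\eps}\log n),\quad a.s.$$
Let $\kappa\uparrow\kappa_b=4\theta(b)-2$ and $\eps\downarrow0$ along sequences. $\sharp$

\textbf{Proof of Theorem 2.2.} \emph{Step 1: reduction to increments.} Suppose that a strictly stationary, uniform NA sequence satisfies $(C_b)$ and has the following property. For infinitely many $n$ there are a number $\lambda=n^{1-\theta(b)+o(1)}$ and an interval $H\subset[1/2,1/2+Cn^{-1/2}]$ with $|H|\ge cn^{-1/2}$, such that
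\begin{equation}\label{inc}
P\big(S_n(x)-S_n(1/2)<-\lambda\big)\ge c_*>0\quad\text{for all }x\in H.
\end{equation}
Note that $\lambda/n^{1/4}\to\infty$ and $\lambda/n^{1/2}\to0$. Let $B_i$ be independent, uniform on $\{0,1,2\}$ and independent of $\{X_i\}$. Put $X_i^*=(B_i+X_i)/3$. This sequence is stationary and uniform and satisfies $(C_b)$. It is NA, by conditioning on $(B_i)$ as in Lemma 3.6. We show that it has the required property, marking its quantities by a star.

Let $\mathcal G$ be generated by the $X_i$ and the $I(B_i=1)$. If $1/2+3y\in H$, the increment $S_n^*(1/2+y)-S_n^*(1/2)$ is $\mathcal G$-measurable. It differs from $(S_n(1/2+3y)-S_n(1/2))/3$ by a variable with second moment at most $ny=O(\sqrt n)$. So it is less than $-\lambda/4$ with probability at least $c_*/2$.

Given $\mathcal G$, $S_n^*(1/2)$ is a shifted binomial variable with $\#\{i\le n:B_i\ne1\}$ fair trials. Its conditional mean has second moment at most $n/4$. By the local limit theorem, outside an event in $\mathcal G$ of probability $c_*/4$,
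$$P(S_n^*(1/2)=s\mid\mathcal G)\ge cn^{-1/2}\quad\text{for all }s\in\mathbb Z-n/2,\ |s|\le C\sqrt n.$$
Take $y=(\lambda/4-s)/n$. If $S_n^*(1/2)=s$ and the increment is less than $-\lambda/4$, then $F_n^*(1/2+y)<1/2$, and so $R_n^*(1/2)>\lambda/(4n)$. There are at least $c\sqrt n$ values of $s$ with $1/2+3y\in H$. Summing over them gives $P(R_n^*(1/2)>\lambda/(4n))\ge c$. It remains to obtain (\ref{inc}).

\emph{Step 2: the case $2<b\le b_0$.} Let $T^{(j)}$, $j\ge1$, be independent fields with $\mathscr K=\{1/2\}$ and depths $l_j=j^2+5$. Put $a_j=m_{l_j}^{(2-b)/4}$ and apply Lemma 3.8 to
$$\widetilde T_i(x)=\frac1{4L}\sum_{j\ge1}2^{-j}a_j\,T_i^{(j)}\Big(\frac12+\frac{x-1/2}{a_j}\Big).$$
Since $a_j^4\le m_k^{2-b}$ for $k<l_j$, Lemma 3.7(ii) and (\ref{decay}) give
$$|\Cov(X_0,X_i)|\le C\sum_j4^{-j}a_j^4\sum_{k<l_j}\frac{c_{k+1}(i)}{m_k}\le C|i|^{-b}.$$

For large $j$ let $n=\lceil m_{l_j}^{b/2}\rceil\ge m_{l_j+1}$. Then $a_jw_{l_j}\sim n^{-1/2}$ and $a_j\sqrt n\sim n^{1/b}$. Let $H=1/2+[2a_jw_{l_j},3a_jw_{l_j}]$. For $x\in H$ put
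$$Z=W_n^{(j)}\big(1/2+(x-1/2)/a_j\big)-W_n^{(j)}(1/2).$$
Apply Lemma 3.7(iii) to the first term and Lemma 3.7(iv), with $l$ large, to the second. This gives $\|Z\|_2\ge(\sqrt3-1)/2$. Also $Z$ is symmetric and $EZ^4\le C$, so $P(Z>c)\ge c$ by the Paley--Zygmund inequality. The other fields are symmetric and independent of $Z$. Hence
$$P\Big(\sum_{i\le n}\big(\widetilde T_i(x)-\widetilde T_i(1/2)\big)>c2^{-j}n^{1/b}\Big)\ge c.$$
The increment $S_n(x)-S_n(1/2)$ is the negative of this sum plus a term with second moment $O(\sqrt n)$. Since $2^{-j}=n^{o(1)}$ and $1/b=1-\theta(b)>1/4$, (\ref{inc}) follows.

\emph{Step 3: the case $b>b_0$.} Here we let rare events collect many observations near the median. Let $Y_i$ be standard normal and $u_i$ uniform on $(0,1)$, $i\in\mathbb Z$, all independent. Put
$$M_1=2,\qquad M_{j+1}=\lceil M_j^{10b}\rceil,\qquad h_j=M_j^{1-b},\qquad q_j=2^{-j}M_j^{3/2-b},$$
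and define $t_j$ by $1-\Phi(t_j)=q_j$. Let
$$A_{j,i}=M_j^{-1/2}\sum_{l=1}^{M_j}Y_{i-l},\qquad\beta_{j,i}=M_j^{-1/2}\min\{(A_{j,i}-t_j)_+,1\},$$
$$Z_i=\min\big\{Y_i,\ \inf\{h_ju_i:Y_i\le\beta_{j,i}\}\big\},\qquad\inf\emptyset=\infty.$$
Thus $Z_i=Y_i$ if $Y_i\le0$, and $0<Z_i\le Y_i$ otherwise. The distribution function $G$ of $Z_i$ has $G(0)=1/2$, and it has a density bounded by $\frac12(1+\sum_jq_jM_j^{-1/2}/h_j)=1$. We take $X_i=G(Z_i)$, which is stationary and uniform.

\emph{Negative association.} The variable $Z_i$ is nondecreasing in $Y_i$ and the $Y_i-\beta_{j,i}$. Each of these has a gradient of the form $\mathbf e_i-sM^{-1}\sum_{l=1}^M\mathbf e_{i-l}$, where $s\in\{0,1\}$ and the $\mathbf e_i$ are the coordinate vectors. For $i<i'$ the inner product of two such vectors is
$$-\frac{s'}{M'}I(i'-i\le M')+\frac{ss'}{MM'}\#\big([i-M,i-1]\cap[i'-M',i'-1]\big).$$
The intersection has at most $M$ integer points, and is empty unless $i'-i\le M'$. So (\ref{cone}) holds. Lemma 3.6, applied with finitely many $j$, and a passage to the limit show that $\{Z_i\}$ is NA.

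\emph{Covariances.} Let $\Psi_i=-E(Z_i\mid Y_l,\,l<i)\in[0,1]$. This is a nondecreasing function of the $\beta_{j,i}$. It is $M_j^{-1/2}$-Lipschitz in $\beta_{j,i}$: raising $\beta_{j,i}$ by $\delta$ changes $Z_i$ with conditional probability at most $\delta$, and by at most $M_j^{-1/2}$.

Let $k\ge1$. Since independent variables are associated, $\Cov(\Psi_0,\Psi_k)\ge0$. Let a prime indicate that $Y_0$ is replaced by an independent copy $Y_0'$. The variable $Z_0+\Psi_0$ has mean zero given $Y_0'$ and all $Y_l$, $l\ne0$. Therefore
$$0\le-\Cov(Z_0,Z_k)=\Cov(Z_0,\Psi_k)\le\Cov(Z_0+\Psi_0,\Psi_k)=E(Z_0+\Psi_0)(\Psi_k-\Psi_k').$$
The right side is at most
$$\sum_{j:\,M_j\ge k}M_j^{-3/2}E\big[(1+|Y_0|)|Y_0-Y_0'|\,I(\max\{A_{j,k},A_{j,k}'\}>t_j)\big]\le C\sum_{j:\,M_j\ge k}M_j^{-3/2}q_j\le Ck^{-b}.$$
Here we used $E(Y_0^2\mid A_{j,k})\le1+A_{j,k}^2/M_j$ and $t_j^2=O(\log M_j)$. Since $G$ is 1-Lipschitz, $(C_b)$ follows from Hoeffding's identity.

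\emph{The increment.} Fix a large $j$, write $M,h,t$ for $M_j,h_j,t_j$, and let $n=\lceil h^{-2}\rceil$ and $H=1/2+[h,2h]$. For $x\in H$ we have $G^{-1}(x)\ge h$. Let $\chi_i=I(0<Z_i\le G^{-1}(x))$, where $Z_i$ is now computed from the first $j$ scales only. This changes each indicator with probability at most $\sum_{j'>j}M_{j'}^{-1/2}\le n^{-2}$. So we may study $\sum_{i\le n}(\chi_i-E\chi_i)$ in place of $S_n(x)-S_n(1/2)$. The $\chi_i$ are stationary and $M$-dependent, and $E\chi_i\le2h$.

For $1\le k\le M/\log M$ we have $\chi_0=\chi_k=1$ on the intersection of the independent events
$$\sum_{l=k-M}^{-1}Y_l\ge(t+1)\sqrt M,\qquad\sum_{l=-M}^{k-M-1}Y_l\ge0,\qquad\sum_{l=1}^{k-1}Y_l\ge0,\qquad Y_0,Y_k\in(0,M^{-1/2}].$$
The first event has probability $q_j^{1+o(1)}=M^{3/2-b+o(1)}$, uniformly in $k$. The others together have probability at least $c/M$. Hence
$$\Theta:=\sum_{|k|\le M}E\chi_0\chi_k\ge M^{3/2-b+o(1)}.$$
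As $Mh^2=o(\Theta)$ and $M=o(n)$,
$$\varsigma^2:=\Var\sum_{i\le n}\chi_i\sim n\Theta\ge M^{b-1/2+o(1)}=n^{2(1-\theta(b))+o(1)}.$$
A centered sum $\zeta$ of the $\chi_i$ over a block of length at most $M$ has $E\zeta^2\le M\Theta$. By Lemma 3.1(ii), $E\zeta^4\le M(\log M)^2E\zeta^2+1$. Blocks of the same parity are independent, so
$$E\Big(\sum_{i\le n}(\chi_i-E\chi_i)\Big)^4\le C\big(\varsigma^4+M(\log M)^2\varsigma^2+n\big)\le C\varsigma^4.$$
A centered variable with variance $\varsigma^2$ and fourth moment at most $C\varsigma^4$ has a negative part of mean at least $c\varsigma$. By the Paley--Zygmund inequality it is less than $-c\varsigma$ with probability at least $c$. This proves (\ref{inc}). $\sharp$

\textbf{Proof of Theorem 2.3.} Fix $0<\gamma<1/10$. Let $n=2^N$ and $h$ be as in (\ref{red}), and put
$$J=[1,n],\qquad m=\lceil n^{1-8\gamma}\rceil,\qquad z=n^{1/2-\gamma},\qquad\rho=z/n,\qquad K=n^2.$$
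An increment $\zeta$ of $S_{J_s}$ over a distance at most $h$ has $E|\zeta|\le2|J_s|h$. Splitting at $|\zeta|=\sqrt m\log n$ and using Lemma 3.1(ii) gives
$$\sum_sv_{J_s}(h)\le Cnh\sqrt m\log n\le z^2$$
for large $n$. By (\ref{hoef}), $P(\max_s\omega_{J_s}(h)>z)\le C/n$. So Lemma 3.3 yields
$$P\big(\omega_J(H_a)>Cz\log n\big)\le C/n+e_a,\qquad\sum_ae_a\le Cn^{2-b+11\gamma}.$$
Let $\mathscr B_N$ be the union of the $H_a$ with $e_a>n^{-\gamma}$. It consists of at most $Cn^{2-b+12\gamma}$ intervals of length $2n^{-1/2}\log n$. The $s$th powers of all these lengths, over all $N$, are summable when $s>4-2b+24\gamma$. Hence $\mathscr E_\gamma=\limsup_N\mathscr B_N$ has dimension at most $4-2b+24\gamma$.

Let $p\notin\mathscr E_\gamma$. For all large $N$, the interval $[p-h/2,p+h/2]$ lies in some $H_a$, and this $a$ has $e_a\le n^{-\gamma}$. The Borel--Cantelli lemma and (\ref{red}) give $R_n(p)=O(n^{-1/2-\gamma}\log n)$, $a.s.$ Take $\mathscr E=\bigcap_\gamma\mathscr E_\gamma$. $\sharp$

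\textbf{Proof of Theorem 2.4.} The continuous functions
$$\sigma_m^2(x)=\frac{\Var S_m(x)}m=x(1-x)+2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\Cov\big(I(X_1\le x),I(X_{k+1}\le x)\big)$$
are nonincreasing in $m$, so they have a bounded measurable limit $\sigma^2(x)$. Suppose that $x_n\to p$ and $\sigma^2(x_n)\to\sigma^2(p)$. Fix $m$ and let $r$ be the integer part of $n/m$. Lemma 3.1(iii), applied to $r$ block sums, gives
$$\Big|Ee^{itS_{rm}(x_n)/\sqrt n}-\big(Ee^{itS_m(x_n)/\sqrt n}\big)^r\Big|\le t^2\big(\sigma_m^2(x_n)-\sigma^2(x_n)\big).$$
As $n\to\infty$, the $r$th power tends to $e^{-t^2\sigma_m^2(p)/2}$ and the right side tends to $t^2(\sigma_m^2(p)-\sigma^2(p))$. Also $|S_n-S_{rm}|\le m$. Letting $m\to\infty$, we obtain
\begin{equation}\label{tri}
S_n(x_n)/\sqrt n\stackrel d\longrightarrow N(0,\sigma^2(p)).
\end{equation}
For $x_n=p$ this is Newman's central limit theorem \cite{newman}.

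Let $p$ be a Lebesgue point of $\sigma^2$ and let $t\ne0$. We can then choose $x_n$ with $\sqrt n(x_n-p)\to t$ and $\sigma^2(x_n)\to\sigma^2(p)$. By (\ref{tri}),
$$P(\xi_{p,n}\le x_n)=P\big(S_n(x_n)\ge-n(x_n-p)\big)\longrightarrow P\big(N(0,\sigma^2(p))\le t\big).$$
Monotonicity in $t$ gives (\ref{clt}), and almost every $p$ is a Lebesgue point. The statements under $(C_b)$ follow from Theorems 2.1 and 2.3 and from (\ref{tri}) with $x_n=p$. $\sharp$

\textbf{Proof of Theorem 2.5.} \emph{The set and the sequence.} Let $\beta=4-2b\in[0,1]$ and $\mathscr L=\{3^2,4^2,5^2,\dots\}$. We choose a set $\mathscr D$ of positive integers recursively, writing $N(j)=\#(\mathscr D\cap[1,j])$. Include $j$ if
$$N(j-1)+1\le\beta j-j^{3/4}\quad\text{and}\quad j\notin\{2l-2,2l-1,2l:\ l\in\mathscr L\}.$$
Then $1,2\notin\mathscr D$ and $N(j)\le(\beta j-j^{3/4})_+$. After the last index at which the first condition fails, only $O(\sqrt j)$ indices up to $j$ are omitted. Hence $N(j)\ge\beta j-O(j^{3/4})$. Put
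$$\mathscr K=\Big\{\frac12+\sum_{j\in\mathscr D}x_j2^{-j}:\ x_j\in\{0,1\}\Big\}\subset[1/2,3/4].$$
This set is covered by $2^{N(j)}$ intervals of length $2^{-j}$. Under independent fair digits $x_j$, every interval of that length has mass at most $3\cdot2^{-N(j)}$. So $\dim\mathscr K=\beta$. For $b=2$ we have $\mathscr K=\{1/2\}$. The three omitted digits give
\begin{equation}\label{gaps}
\mathscr K\subset\bigcup_{a\in\mathbb Z}[8aw_l,(8a+1)w_l],\qquad l\in\mathscr L.
\end{equation}
Take the field of depth $\Lambda=\infty$ for this $\mathscr K$, and apply Lemma 3.8 to $\widetilde T=\eta T$. The small constant $\eta\le1/(4L)$ is fixed below.

By Lemma 3.7(ii) and (\ref{decay}), $(C_b)$ holds if $\gamma_k\le Cm_k^{1-b}$. For $b=2$ this is part of Lemma 3.7(ii). Let $b<2$ and $k$ be large. Let $l$ be the largest element of $\mathscr L$ with $w_l\ge\delta_k$, so that $l=k-O(\sqrt k)$. By (\ref{gaps}), the components of $\mathscr O_k$ have length at most $3w_l$, and
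\begin{equation}\label{many}
\mathscr O_k\text{ has at least }2^{N(2l)}\ge e^{ck}\text{ components.}
\end{equation}
Their total length is at most $2^{N(2k)}(w_k+2\delta_k)$. Hence
$$\gamma_k\le Ck\,w_k^{2-\beta}\,4^{O(\sqrt k)}2^{-(2k)^{3/4}}\le Cw_k^{2-\beta}=Cm_k^{1-b}.$$

\emph{Proof of (i).} Fix $p\in\mathscr K$ and let $n=m_{l+1}$ with $l\to\infty$ in $\mathscr L$. Write $x_t=p+t/\sqrt n$ and $v_n(t)=EW_n(x_t)^2\le1$. Then $\Delta(x_{1/4})\le w_{l+2}$. Also $x_{12}=p+3w_l$, so $2w_l\le\Delta(x_{12})\le3w_l$ by (\ref{gaps}). Lemma 3.7 gives
\begin{equation}\label{two}
v_n(1/4)\ge3/4,\qquad v_n(12)\le1/4.
\end{equation}

Given the field, $nF_n(x_t)$ is a sum of independent Bernoulli variables with means $G_i(x_t)$, which are bounded away from $0$ and $1$. By the Lipschitz property and Lemma 3.1(ii), applied to the $G_i(p)$ and to their squares,
$$\frac1n\sum_{i\le n}G_i(x_t)(1-G_i(x_t))\stackrel P\longrightarrow\sigma_0^2:=E\,G_1(p)(1-G_1(p))\in[1/10,1/4].$$
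The limit does not depend on $t$. The Berry--Esseen theorem, applied conditionally, gives
$$P(\xi_{p,n}\le x_t)=P(F_n(x_t)\ge p)=E\,\Phi\Big(\frac{t-\eta W_n(x_t)}{\sigma_0}\Big)+o(1).$$
For $t=0$ this tends to $1/2$ by symmetry. The variable $W_n(x_t)$ has the same first three moments as $N(0,v_n(t))$, and a bounded fourth moment. So Taylor's formula gives
\begin{equation}\label{exp}
P(\xi_{p,n}\le x_t)=\Phi\Big(\frac t{(\sigma_0^2+\eta^2v_n(t))^{1/2}}\Big)+O(\eta^4)+o(1),
\end{equation}
where the constant in $O(\eta^4)$ does not depend on $p$, $n$ or $\eta$.

Suppose that $\sqrt n(\xi_{p,n}-p)$ converges in law to $N(\mu,\varsigma^2)$. For small $\eta$, the values at $t=0$ and $t=1/4$ force $\varsigma>0$ and $\mu=0$. Inverting $\Phi$ in (\ref{exp}) then gives
$$\varsigma^2=\sigma_0^2+\eta^2v_n(t)+O(\eta^4)+o(1)\quad\text{for }t=1/4\text{ and }t=12.$$
By (\ref{two}) this implies $\eta^2/2\le C\eta^4$. We fix $\eta$ so small that this is false, and the choice does not depend on $p$. So there is no normal limit. If $\sqrt nR_n(p)$ tended to $0$ in probability, (\ref{tri}) with $x_n=p$ would give one. This proves (i).

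\emph{Proof of (ii).} Choose $k$ with $m_{k-2}<n\le m_{k-1}$. In each component $Q$ of $\mathscr O_k$ pick a point $x_Q\in\mathscr K$, and put $Z_Q=D_{k,0}(x_Q)/d_k(0)^{1/2}$. The $Z_Q$ are independent standard normal variables. Since $\Delta(x_Q)=0$, and $T_i(x_Q)$ involves only one sequence of level $k$,
$$E\big(T_i(x_Q)\mid\text{all }Z_{Q'}\big)=\psi_i(Z_Q)$$
for an odd function $\psi_i$ that does not depend on $Q$. Its derivative is
$$\psi_i'(z)=\frac{d_k(i)}{d_k(0)^{1/2}}\,P\big(\tau_i(x_Q)>k\mid Z_Q=z\big).$$
For $1\le i\le n$ we have $d_k(i)\ge(\frac{15}{32}-\frac1{16})m_k^{-1}$, so the first factor lies in $[w_k/3,w_k]$.

Condition on $Z_Q=z$ with $|z|\le k$, and let $j\le k$. By (\ref{V}), $|V_{j,i}(x_Q)|$ is at most $kw_k\le4\delta_j$ plus a variable with $L^2$ norm at most $Cw_j$. Also $s_j(x_Q)=0$ and $r_j(x_Q)=L\delta_j$. So the conditional probability above is at least
$$1-C(L-4)^{-2}\sum_j(j+1)^{-2}\ge1/2$$
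when $L$ is large. Thus $0\le\psi_i'\le w_k$ everywhere, and $\psi_i'\ge w_k/6$ on $[-k,k]$.

Let $Q^*$ maximize $Z_Q$. By (\ref{many}), $Z_{Q^*}\ge c\sqrt k$ with probability tending to 1, and the negative part of $Z_{Q^*}$ has mean at most 1. Therefore, for large $n$,
$$E\sup_x|F_n(x)-x|\ge E\big(x_{Q^*}-F_n(x_{Q^*})\big)=\frac\eta n\sum_{i=1}^nE\psi_i(Z_{Q^*})\ge cw_k\sqrt k\ge c\Big(\frac{\log n}n\Big)^{1/2}.\quad\sharp$$

\end{document}
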